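# The gap below the largest eigenvalue of a nonnegative homogeneous polynomial map

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relative gap between the two largest eigenvalue moduli, counted with algebraic multiplicity, of a nonnegative homogeneous polynomial map of degree $d\ge2$ in $n$ variables. No symmetry is assumed. If the coefficients are at most $1$ and each is increased by an independent uniform amount in $[0,e^{-b}]$, $b\ge0$, then the expected gap is $O((b+d\log n)/n)$. For fixed $d$ and $10d\log(dn)\le b\le d\sqrt n$, explicit maps attain this bound up to a factor $O(\log b)$. Without perturbation the gap can be much larger than $1/n$: for every $n\ge16$ we construct maps with positive coefficients whose gap is at least a constant times $n^{-1/2}$.

**Keywords** Nonnegative homogeneous polynomial map · Nonnegative tensors · Spectral gap · Smoothed analysis · Subharmonic functions

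## 1 Introduction

Tensor eigenvalues were introduced in [12, 15], and the Perron–Frobenius theorem was extended to nonnegative tensors and polynomial maps in [3, 8]. The largest eigenvalue can be computed by the power algorithm [8, 13] or by the Newton method of Ni and Qi [14].

In comparing the two methods, Ni and Qi [14, Sect. 5] explain the speed of the power algorithm by the ratio between the largest eigenvalue of the map and the largest modulus of its other eigenvalues. The result they quote, Corollary 5.2 of [8], concerns the eigenvalues of a Jacobian matrix. The two ratios agree for matrices, but not in higher degree. This raises the question studied here: how well can the largest eigenvalue of a nonnegative polynomial map be separated from the others?

Throughout, $n,d\ge2$, and a *map* is a homogeneous polynomial map $P:\mathbb C^n\to\mathbb C^n$ of degree $d$. Equivalently, it is a semi-symmetric tensor of order $d+1$ [14, Lemma 2.1]. It is *nonnegative* (*positive*) if all its coefficients are. Write $x^{[d]}=(x_1^d,\dots,x_n^d)^T$.

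**Definition 1.1** A number $\lambda\in\mathbb C$ is an eigenvalue of $P$ if $P(x)=\lambda x^{[d]}$ for some $x\in\mathbb C^n\setminus\{0\}$. The eigenvalues are the roots of the resultant
$$\chi_P(\lambda)=\operatorname{Res}\big(\lambda x^{[d]}-P(x)\big),$$
a monic polynomial of degree $nd^{n-1}$. List the roots with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and put
$$\operatorname{gap}(P)=1-|\lambda_2|/|\lambda_1|,$$
with $\operatorname{gap}(P)=0$ if $\lambda_1=0$.

The second eigenvalue is known for special families. Cooper and Dutle [5] computed the spectrum of the all-ones map $P_i=((x_1+\dots+x_n)/n)^d$. For fixed $d$ its gap has order $1/n$, although the power algorithm terminates in one step. Cooper [4] pointed out the lack of perturbation inequalities that would carry this spectrum over to random hypergraphs. Bu, Chen and Shi [2] determined the second largest modulus for power hypergraphs, and Fan [6] studied the multiplicity of the spectral radius. The second eigenvalue of [9, 11] is a variational quantity of a different kind. We know of no published estimate like the following ones for general nonnegative maps.

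Let $U$ be the random map whose coefficients are independent and uniform in $[0,1]$, as in Test Problem III of [14]. The letters $C,c$ denote positive absolute constants.

**Theorem 1.1** *Let $P$ be a nonnegative map with coefficients at most $1$, and let $b\ge0$. Then*
$$\mathbb E\operatorname{gap}(P+e^{-b}U)\le C\,\frac{b+d\log n}{n}.$$

The dependence on $b$ cannot be removed.

**Theorem 1.2**

(1) *If $n\ge16$, then there is a positive map $P$ with $\operatorname{gap}(P)\ge c/\sqrt n$.*

(2) *If $10d\log(dn)\le b\le d\sqrt n$, then there is a nonnegative map $P$ with coefficients at most $1$ such that*
$$\operatorname{gap}(P+e^{-b}V)\ge\frac{c\,b}{dn\log b}$$
*for every map $V$ with coefficients in $[0,1]$.*

Thus, for fixed $d$ and in this range of $b$, the largest gap that survives noise of size $e^{-b}$ is $b/n$, up to a factor $O(\log b)$. Matrices behave quite differently, since a positive matrix of rank one has gap $1$.

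The paper proceeds as follows. Section 2 relates a nonnegative map to a Markov chain. Theorem 1.1 is proved in Sect. 3, together with a deterministic version that is independent of $d$. The maps of Theorem 1.2 are constructed in Sect. 4. Section 5 contains comments.

Each component of a map has $u=\binom{n+d-1}{d}\le n^d$ coefficients. For a form $f$, let $\|f\|$ be the sum of the moduli of its coefficients, and put $\|P\|=\max_i\|P_i\|$. We write $\mathbf 1=(1,\dots,1)^T$, and $P+fe_i$ is the map obtained by adding $f$ to $P_i$.

## 2 A nonnegative map and its associated Markov chain

We use the standard properties of the resultant [10, Chap. 13]. It is irreducible as a polynomial in the coefficients, and it is homogeneous and multiplicative in each form.

**Lemma 2.1**

(1) *If a component of $P$ is zero, then $|\lambda_1|=|\lambda_2|$.*

(2) *If the coefficients of $P$ depend holomorphically on a parameter in a disc, then each of $\log|\lambda_1|$ and $\log|\lambda_1\lambda_2|$ is subharmonic or identically $-\infty$.*

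*Proof* If $P_i=0$, then $\chi_P(\lambda)=\lambda^{d^{n-1}}\chi_{P^-}(\lambda)^d$, where $P^-$ consists of the other components restricted to $x_i=0$. Hence every root is multiple.

The numbers $|\lambda_1|$ and $|\lambda_1\lambda_2|$ are the spectral radii of the companion matrix of $\chi_P$ and of its second exterior power. By Vesentini's theorem [1, 19], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic or identically $-\infty$. □

A nonnegative map is *weakly irreducible* if the digraph with an arc $j\to k$ whenever $x_k$ occurs in $P_j$ is strongly connected. Such a map has a positive eigenvector $x$, unique up to scale, called the Perron vector. Its eigenvalue is $\rho(P)=|\lambda_1|$, which lies between $\min_jP_j(\mathbf 1)$ and $\max_jP_j(\mathbf 1)$ [8, Sect. 4].

A nonnegative map is *stochastic* if $P(\mathbf 1)=\mathbf 1$. A weakly irreducible map becomes stochastic under the scaling
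$$\tilde P_j(y)=\frac{P_j(x_1y_1,\dots,x_ny_n)}{\rho\,x_j^d},\tag{2.1}$$
where $(\rho,x)$ is its Perron pair [20]. For fixed $(\rho,x)$, this scaling divides the roots of $\chi$ by $\rho$, whichever map it is applied to [17]. So it preserves gaps.

If $P$ is weakly irreducible and stochastic, then $M=P'(\mathbf 1)/d$ is the transition matrix of an irreducible Markov chain. We denote its stationary distribution by $\pi$. The form $P_j$ is a convex combination of monomials whose mean exponent vector is $d$ times the $j$th row of $M$. The arithmetic–geometric mean inequality therefore gives
$$|P_j(x)|\le\sum_kM_{jk}|x_k|^d\quad(x\in\mathbb C^n),\qquad \log P_j(x)\ge d\sum_kM_{jk}\log x_k\quad(x>0).\tag{2.2}$$

**Lemma 2.2** *Let $Q$ be a weakly irreducible nonnegative map.*

(1) *If an eigenvector has nonzero entries whose arguments lie in an interval of length less than $\pi/d$, then it is a multiple of the Perron vector.*

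(2) *If every eigenvector for $\rho(Q)$ is a multiple of the Perron vector, then $\rho(Q)$ is a simple root of $\chi_Q$.*

*Proof* (1) Expand $\lambda=Q_j(x)/x_j^d$ into monomials. If $\arg x_j$ is maximal, all terms have argument in $(-\pi,0]$. If it is minimal, all have argument in $[0,\pi)$. So $\lambda$ is real, and for maximal $\arg x_j$ every term has argument $0$. Every variable occurring in $Q_j$ then has maximal argument too. By weak irreducibility all arguments are equal.

(2) We may take $Q$ stochastic. The derivative of $(x,\lambda)\mapsto(Q(x)-\lambda x^{[d]},\,x_1-1)$ at $(\mathbf 1,1)$ is
$$(y,t)\mapsto\big(d(M-I)y-t\mathbf 1,\ y_1\big).$$
If the image is zero, multiplication by $\pi^T$ gives $t=0$, and then $y=0$. This nonsingularity is the analogue of [14, Lemma 4.1]; see also [7].

By the implicit function theorem, each complex map near $Q$ has exactly one normalized eigenpair near $(\mathbf 1,1)$. By the hypothesis and compactness of projective space, it has only one distinct eigenvalue near $1$.

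On the other hand, $\chi_P(\lambda)$ is irreducible as a polynomial in $\lambda$ and the coefficients of $P$, since it comes from the resultant by an invertible linear change of variables. So its discriminant in $\lambda$ is nonzero, and maps with only simple roots are dense. Continuity of roots now shows that $1$ is a simple root of $\chi_Q$. □

For a positive map the hypothesis of (2) holds, by the equality case of the triangle inequality. In that case $|\lambda_2|$ is the largest modulus of an eigenvalue different from $\rho$, which is the quantity in [14].

## 3 An upper bound for the gap

We join a given map to one with a zero component, where the gap vanishes by Lemma 2.1. Potential theory then carries this information back. For the facts on superharmonic functions used below, see [16].

**Lemma 3.1** *Let $v\ge0$ be superharmonic in the unit disc, with $v(\xi_0)\le a$ for some $|\xi_0|\le\frac12$. Let $0<\omega<1$, and let $I\subset[0,1-\omega]$ be an interval of length $\ell>0$. Then*
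$$\frac1\ell\int_I\sup_{|\xi|=r}v(\xi)\,dr\le\frac{12a}{\omega}\Big(2+\log\Big(1+\frac{2\omega}\ell\Big)\Big).$$

*Proof* The Riesz decomposition gives $v=v_0+\int G(\cdot,\eta)\,d\mu(\eta)$, where $v_0\ge0$ is harmonic, $\mu\ge0$, and $G(\xi,\eta)=\log\big(|1-\bar\eta\xi|/|\xi-\eta|\big)$. Put $\sigma=1-|\eta|$. The identity
$$|1-\bar\eta\xi|^2=|\xi-\eta|^2+(1-|\xi|^2)(1-|\eta|^2)$$
gives $G(\xi_0,\eta)\ge\sigma/6$. With Harnack's inequality we obtain
$$v_0(0)+\int\sigma\,d\mu\le6a,\qquad v_0(\xi)\le\frac{2v_0(0)}{\omega}\quad(|\xi|\le1-\omega).\tag{3.1}$$
For $|\xi|=r$ and $y=\big|r-|\eta|\big|$, the same identity gives
$$G(\xi,\eta)\le G(r,|\eta|)\le\log(1+2\sigma/y).$$
If $\sigma\le\omega/2$, the right side is at most $4\sigma/\omega$ on $I$. Otherwise its mean over $I$ is at most
$$\frac2\ell\int_0^{\ell/2}\log\frac{\ell/2+2\sigma}{y}\,dy=1+\log\Big(1+\frac{4\sigma}\ell\Big)\le\frac{2\sigma}\omega\Big(1+\log\Big(1+\frac{2\omega}\ell\Big)\Big).$$
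Integrate against $\mu$ and use (3.1). □

**Lemma 3.2** *Let $0<A\le1/2000$, and consider a holomorphic family of maps on the disc $|\xi|<1$. Assume that*

- *$|\lambda_1|\le e^A$ throughout the disc;*
- *$|\lambda_1|\ge e^{-12A}$ at some point with $|\xi|\le\frac12$;*
- *the map at $\xi=0$ has a zero component.*

*Then the function*
$$v=2A-\log|\lambda_1\lambda_2|\tag{3.2}$$
*is at most $2400A$ at some point with $|\xi|\le\frac12$.*

*Proof* Put $B=1200A<\log2$ and $v_1=A-\log|\lambda_1|\ge0$. Lemma 3.1, with $a=13A$ and $\omega=\frac12$, gives $r\in[\frac14,\frac12]$ such that $v_1\le B$ on $|\xi|=r$.

Suppose that $v>2B$ for all $|\xi|\le\frac12$. Then $v>2v_1$ on the circle $|\xi|=r$, which means that $|\lambda_1|>|\lambda_2|$ there. So $\lambda_1$ is holomorphic and nonzero in an annulus around this circle. Let $\nu\in\mathbb Z$ be its winding number.

The mean $m(s)$ of $v_1$ on $|\xi|=e^s$ is nonnegative, concave and nonincreasing for $s<0$, and it tends to $v_1(0)$ as $s\to-\infty$. Moreover, $m(\log r)\le B$ and $m'(\log r)=-\nu$. Hence $0\le\nu\log(1/r)\le B<\log2$, which forces $\nu=0$.

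It follows that $m$ is constant on $(-\infty,\log r]$, so $v_1(0)\le B$. By Lemma 2.1(1), $v(0)=2v_1(0)\le2B$, a contradiction. □

Whenever $|\lambda_1|\le e^A$, the quantity (3.2) bounds the gap from above. Indeed, if $v$ is finite, then $1-|\lambda_2/\lambda_1|\le\log|\lambda_1/\lambda_2|\le v$.

Now fix a weakly irreducible stochastic map $P$ and an index $i$, and put $p=\pi_i$. For the associated chain, let $\tau\ge0$ be the hitting time of $i$, and let $T\ge1$ be the return time from $i$. Let $T'$ be $1+\tau$ for the chain started from $\pi$. Stationarity gives $\Pr(T'=k)-\Pr(T'=k+1)=p\Pr(T=k)$, so
$$\Pr(T'=k)=p\Pr(T\ge k)\qquad(k\ge1).\tag{3.3}$$
In particular $\Pr(T'\le t)\le pt$, and $\mathbb ET'\ge1/(2p)$. Define
$$A=\frac1{\mathbb ET'}\le1,\qquad\kappa=\frac Ap\le2,\qquad L(x)=\sum_k\pi_kx_k^d.$$

**Lemma 3.3** *Replace $P_i$ by $sP_i+s'L+f$, where $s,s'\in\mathbb C$ and $f$ is a complex form of degree $d$ with*
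$$(|s|+|s'|)(1-\kappa/8)+\|f\|\le1.$$
*Then the resulting map satisfies $|\lambda_1|\le e^A$.*

*Proof* By (3.3) and Jensen's inequality,
$$1-\mathbb Ee^{-AT}=\frac{1-e^{-A}}p\,\mathbb Ee^{-A(T'-1)}\ge\frac\kappa{2e}\ge\frac\kappa8.$$
Since $\Pr(T'>1/(2p))\ge\frac12$, we also have
$$1-\mathbb Ee^{-AT'}\ge\tfrac12(1-e^{-\kappa/2})\ge\kappa/8.$$
Put $h_j=\mathbb E_je^{-A\tau}\in(0,1]$. Then $h_i=1$ and $(Mh)_j=e^Ah_j$ for $j\ne i$. By the two estimates, both $(Mh)_i$ and $\pi^Th$ are at most $e^A(1-\kappa/8)$.

Let $(\lambda,x)$ be an eigenpair of the new map, scaled so that $|x_k|^d\le h_k$ for all $k$, with equality at some $j$. We apply (2.2) to the $j$th equation. If $j\ne i$, then $|\lambda|h_j\le(Mh)_j=e^Ah_j$. If $j=i$, then
$$|\lambda|\le(|s|+|s'|)e^A(1-\kappa/8)+\|f\|\le e^A.\qquad\square$$

Let $P^\zeta$ be the map obtained from $P$ by replacing $P_i$ with
$$P_i^\zeta=\frac\zeta4\Big((1+\zeta)^2P_i+(1-\zeta)^2L\Big).$$
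For $0\le\zeta\le1$, it is nonnegative and $\|P^\zeta-P\|\le3(1-\zeta)$.

**Theorem 3.1** *For every weakly irreducible stochastic map $P$, every index $i$ and every $0<\delta\le\frac12$,*
$$\frac1\delta\int_{1-\delta}^1\operatorname{gap}(P^\zeta)\,d\zeta\le C\pi_i\log(1/\delta).$$
*In particular, some nonnegative map within distance $3\delta$ of $P$ has gap at most $C\log(1/\delta)/n$.*

*Proof* We may assume $p\le1/4000$, so that $A\le1/2000$. Put $R=e^{\kappa/24}$. For $|\zeta|<R$,
$$\frac{|\zeta|}4\big(|1+\zeta|^2+|1-\zeta|^2\big)=\frac{|\zeta|(1+|\zeta|^2)}2\le e^{\kappa/8}.$$
Hence $|\lambda_1(P^\zeta)|\le e^A$ by Lemma 3.3.

Next, $P_i^{1/2}=\frac5{16}\big(\frac9{10}P_i+\frac1{10}L\big)$. Omitting the factor $\frac5{16}$ gives a weakly irreducible stochastic map. On a step from $i$, its chain restarts from $\pi$ with probability $\frac1{10}$. Its mean return time to $i$ is therefore at least $1/(10A)$, so its stationary distribution $\pi'$ has $\pi'_i\le10A$. Apply the second inequality of (2.2) for this map at the Perron vector of $P^{1/2}$, and average with weights $\pi'$. This gives
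$$\log\rho(P^{1/2})\ge\pi'_i\log\tfrac5{16}\ge-12A.$$

Since $P_i^0=0$, Lemma 3.2 applies in the variable $\xi=\zeta/R$. We can then apply Lemma 3.1 to the function (3.2), with $a=2400A$, $\omega=\kappa/48$ and $I=[(1-\delta)/R,\,1/R]$. As $A/\kappa=p$, we obtain
$$\frac1\delta\int_{1-\delta}^1v(P^\zeta)\,d\zeta\le Cp\log(2+\kappa/\delta).\tag{3.4}$$
This proves the first assertion. For the second, choose $i$ with $\pi_i\le1/n$. □

It remains to pass from one curve to independent noise in all coefficients.

*Proof of Theorem 1.1* Put $\beta=e^{-b}/(n^2u)$, so that $\beta\le1/(4u)\le1/12$. Let $f$ be a random form with independent coefficients uniform in $[0,\beta^8]$. We first show that every fixed map $Q$ with coefficients in $[\beta,2]$ satisfies
$$\mathbb E\operatorname{gap}(Q+fe_i)\le C\pi_i(Q)\log(1/\beta)+1/n\qquad(1\le i\le n),\tag{3.5}$$
where $\pi(Q)$ is the stationary distribution for its stochastic scaling $\tilde Q$. Take $p,A,\kappa$ for $\tilde Q$ and $i$. Again we may assume $p\le1/4000$.

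Normalize the Perron vector of $Q$ by $\max_jx_j=1$. Then $\beta\le\rho x_j^d\le2u\le1/\beta$ for all $j$, and so $x_j^d\ge\beta^2$. The scaling (2.1) therefore multiplies each coefficient by a number in $[\beta^3,\beta^{-1}]$. Hence $M_{ji}\ge\beta^4$ for all $j$, and $\kappa\ge A\ge\beta^4/2$.

Use a tilde also for the scaled version of a form added to the $i$th component. Then $\|\tilde f\|\le u\beta^7\le\kappa/64$. By (3.4) with $\delta=\kappa/200$, there is a real form $g$, depending only on $Q$ and $i$, with
$$\|\tilde g\|\le\kappa/64,\qquad v(\tilde Q+\tilde ge_i)\le Cp.$$
For each $f$, Lemma 3.3 applies throughout the family
$$\tilde Q+\big(\tilde g+2\xi(\tilde f-\tilde g)\big)e_i,\qquad|\xi|<1.$$
On this family $v$ is nonnegative and superharmonic, and it is at most $Cp$ at $\xi=0$. Lemma 3.1, with $\omega=\frac12$ and $2\xi=1-t$, gives
$$\beta^{-13}\int_0^{\beta^{13}}\operatorname{gap}\big(Q+((1-t)f+tg)e_i\big)\,dt\le Cp\log(1/\beta).\tag{3.6}$$

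The coefficients of $g$ have modulus at most $\beta^{-3}/32$. For $t\le\beta^{13}$, the laws of $(1-t)f+tg$ and $f$ therefore have total variation distance at most $ut(1+\beta^{-11}/32)\le1/n$. Since gaps lie in $[0,1]$, taking expectations in (3.6) proves (3.5).

Finally, let $Q=P+e^{-b}U$, independent of $f$. Its coefficients lie in $[\beta,2]$ except with probability at most $nu\beta e^b=1/n$. The laws of $Q$ and $Q+fe_i$ have total variation distance at most $u\beta^8e^b\le1/n$. Thus
$$\mathbb E\operatorname{gap}(Q)\le C\log(1/\beta)\,\mathbb E\pi_i(Q)+3/n.$$
Average over $i$, and use $\sum_i\pi_i=1$ and $\log(1/\beta)\le b+(d+2)\log n$. □

## 4 Maps with a large gap

For the all-ones quadratic map, changing one sign in the Perron vector produces an eigenvalue at distance $O(1/n)$ from the largest one. To exclude such eigenvectors, we pair each square root with a linear form that vanishes when its sign is wrong. Products pass this zero on to a few reference variables, where it lowers the modulus of the eigenvalue appreciably.

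Let $D,K\ge2$ be integers, and choose integers $m_0,\dots,m_D$ with
$$m_0=m_D=0,\qquad0\le m_\ell\le K,\qquad m_{\ell+1}\ge m_\ell-1.\tag{4.1}$$
*Layer* $\ell$ consists of a reference variable $w_\ell$ and variables $z_{\ell,1},\dots,z_{\ell,m_\ell}$. Thus $n=D+1+\sum m_\ell$. The *signals* of layer $\ell$ are the $2m_\ell$ linear forms
$$z_{\ell,j},\qquad c_{\ell,j}=\tfrac12(z_{\ell,j}+w_\ell).$$
List them as $y_{\ell,1},\dots,y_{\ell,2m_\ell}$ in one of two orders, each with associated parameters $k,J$:

(a) $z_{\ell,1},c_{\ell,1},z_{\ell,2},c_{\ell,2},\dots$, with $k=K$ and $J=4$;

(b) $z_{\ell,1},\dots,z_{\ell,m_\ell},c_{\ell,1},\dots,c_{\ell,m_\ell}$, where we require $K=2^k$ and put $J=2k$.

For $q>2m_\ell$ put $y_{\ell,q}=w_\ell$. Let $\eta=1/(10D)$ and $\alpha=1/(4J)$. Define a stochastic quadratic map $S$, with components indexed by the variables, by
$$\begin{aligned}
S_{w_0}&=(1-\eta)w_0^2+\eta\,w_{D-1}w_D,\\
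S_{w_1}&=w_0^2,\\
S_{w_{\ell+1}}&=\tfrac12w_{\ell+1}w_{\ell-1}+\tfrac12w_\ell\big((1-2\alpha)w_\ell+\alpha y_{\ell,1}+\alpha y_{\ell,2}\big)\qquad(1\le\ell<D),\\
S_{z_{\ell+1,j}}&=y_{\ell,2j+1}\,y_{\ell,2j+2}.
\end{aligned}$$
A signal $y_{\ell,q}$ is *terminal* if $q\le2$. Any other signal is a factor of $S_{z_{\ell+1,j}}$ for $j=\lfloor(q-1)/2\rfloor$, and $j\le m_{\ell+1}$ by (4.1). We call the signal $z_{\ell+1,j}$ its *successor*.

**Lemma 4.1** *Every signal leads to a terminal signal in at most $k$ successor steps. The map $S$ is weakly irreducible, and its chain reaches any given $w_\ell$ from any state in expected time at most $74D$.*

*Proof* A signal has index $q\le2K$. Its successor has index at most $q-2$ in order (a), and less than $q/2$ in order (b). This proves the first assertion.

The chain stays at $w_0$ for a mean time $10D$, and then moves to $w_{D-1}$ or $w_D$ with equal probability. It descends through the layers to $w_0$ in mean time at most $2D$, never skipping two consecutive layers. On leaving $w_{\ell+1}$, where $\ell\ge1$, it goes to $w_\ell$ with probability at least $\frac13$, and to a $z$-variable with probability at most $\alpha$.

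From a $z$-variable, the chain picks one of the two factors uniformly, and then a variable of that factor according to its coefficient. Let $a_r$ be the largest probability of remaining among the $z$-variables for $r$ further steps.

In order (a), $a_r\le(3/4)^r$. In order (b), picking a factor that is itself a $z$-variable more than doubles the index $j$, which cannot happen $k$ times in succession. Any other factor leads to a reference variable with probability at least $\frac12$. So $a_r\le2^{-\lfloor r/k\rfloor}$. In both cases $\sum_{r\ge0}a_r\le J$.

Consequently a descent visits a $z$-variable of a given layer with probability at most $\alpha J=\frac14$. For $1\le\ell<D$, it therefore visits $w_\ell$ or $w_{\ell+1}$ with probability at least $\frac12$, and $w_\ell$ with probability at least $\frac16$. The last bound also holds for $\ell=0,D$. The expected hitting time of $w_\ell$ is thus at most $2D+6(10D+2D)=74D$.

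By the first assertion, every $z$-variable can be reached from a reference variable. So the chain is irreducible. □

Define the weakly irreducible stochastic map $P$ of degree $d$ by $P_i=x_i^{d-2}S_i$, and put
$$\varepsilon=\frac\alpha{600D},\qquad\gamma=4^{-2^k},\qquad\theta=\frac\gamma{100\,dD^2}.$$
Note that $\gamma\le\alpha\le\frac18$ and $\theta^d\le\theta^2\le\varepsilon/2$.

**Theorem 4.1** *Every nonnegative map $Q$ with $\|Q-P\|\le\theta^d$ satisfies*
$$\operatorname{gap}(Q)\ge\frac\varepsilon2=\frac1{4800\,JD}.$$

*Proof* The nonzero coefficients of $P$ exceed $\theta^d$, so $Q$ is weakly irreducible. Also $|\rho(Q)-1|\le\varepsilon/2$. By Lemma 2.2(2), it suffices to show that if $(\lambda,x)$ is an eigenpair with $|\lambda|\ge1-\varepsilon$, then $x$ is a multiple of the Perron vector.

Normalize $\|x\|_\infty=1$, and use the names of variables and signals for their values at $x$. We have $|x_i|^{d-2}|\lambda x_i^2-S_i(x)|\le\theta^d$. Hence
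$$|\lambda x_i^2-S_i(x)|\le\theta^2\quad\text{if }|x_i|\ge\theta,\tag{4.2}$$
and, for every $i$,
$$(1-\varepsilon)|x_i|^2\le|S_i(x)|+\theta^2.\tag{4.3}$$

*Step 1: the reference variables have modulus near $1$.* Let $X_r$ be the chain of $S$, with matrix $M$, and put $\psi_i=1-|x_i|^2$. By (4.3) and (2.2), $M\psi\le\psi+2\varepsilon\mathbf 1$. So $\psi_{X_r}-2\varepsilon r$ is a supermartingale. Start it at a state with $\psi_i=0$ and stop it at $w_\ell$. Lemma 4.1 gives
$$1-|w_\ell|^2\le148D\varepsilon\le\tfrac1{32}\qquad(0\le\ell\le D).\tag{4.4}$$

*Step 2: no signal is small.* If $y$ is a terminal signal of layer $\ell$, then $|S_{w_{\ell+1}}(x)|\le1-\frac\alpha2(1-|y|)$. By (4.3) and (4.4),
$$\tfrac\alpha2(1-|y|)\le150D\varepsilon=\tfrac\alpha4,$$
so $|y|\ge\frac12$. If $y$ has a successor $z$ with $|z|\ge2\theta$, then (4.3) gives $|y|\ge|S_z(x)|\ge|z|^2/2$.

Working back from the terminal signals through at most $k$ steps, we find that every signal has modulus at least $2\gamma$. In particular, (4.2) holds for all $i$.

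*Step 3: the entries are close to a geometric progression.* Choose $t$ with $t^2=1/\lambda$ and $\operatorname{Re}\big(w_1/(tw_0)\big)\ge0$. Since $1-\varepsilon\le|\lambda|\le1+\varepsilon$, we have $|t|^{\pm2D}\le1.01$. For a variable $x_i$ of layer $\ell$, put
$$\hat x_i=x_i/(t^\ell w_0).$$
Then $0.9\le|\hat w_\ell|\le1.1$, and each signal has modulus at least $\gamma$ at $\hat x$. If $\ell\ge1$, the layer numbers in each monomial of $S_i$ add up to $2\ell-2$. Thus (4.2) gives
$$|\hat x_i^2-S_i(\hat x)|\le2\theta^2\qquad\text{outside layer }0.\tag{4.5}$$

We claim that $|\hat x_i-1|\le\ell\theta$ in layer $\ell$. This is clear for $\ell=0$. Assume it up to layer $\ell<D$, and put $s=\ell\theta$.

First let $W=\hat w_{\ell+1}$, where $\ell\ge1$, and put $a=|W-1|$. By (4.5),
$$a\,|W+\tfrac12|=|W^2-\tfrac12W-\tfrac12|\le\tfrac12|W|s+s+\tfrac12s^2+2\theta^2.$$
Since $|W+\frac12|\ge0.4$, this gives $a\le5D\theta$. Using $|W+\frac12|\ge\frac32-a$ and $|W|\le1+a$ in the same inequality, we get
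$$a\le s+20D^2\theta^2\le s+\theta.$$

Next let $Z=\hat z_{\ell+1,j}$, or $Z=\hat w_1$ if $\ell=0$. By (4.5), $|Z^2-1|\le2s+s^2+2\theta^2$. Let $a$ be the smaller of $|Z-1|$ and $|Z+1|$. The larger is at least $\max(1,2-a)$. Hence $a\le3D\theta$, and then
$$a\le s+6D^2\theta^2\le s+\theta.$$
For $\hat w_1$, the choice of $t$ gives $a=|Z-1|$. For $\hat z_{\ell+1,j}$, the alternative $a=|Z+1|$ would make the signal $\frac12(Z+\hat w_{\ell+1})$ at most $D\theta<\gamma$ in modulus, which is impossible. This proves the claim.

*Step 4: $t$ is close to $1$.* By Step 3, equation (4.2) for $w_0$ gives
$$|\lambda-1-\eta(t^{2D-1}-1)|\le\theta.\tag{4.6}$$
Hence $|\lambda-1|\le3\eta$, and we can write $\lambda=e^\mu$ with $|\mu|\le\frac43|\lambda-1|\le4\eta$. Then $t=\pm e^{-\mu/2}$ and $t^{2D-1}=\pm e^\nu$, where $|\nu|\le D|\mu|\le0.4$. In this range $|e^\nu-1|\le\frac54|\nu|\le\frac12$.

With the minus sign, (4.6) would give $|\lambda|\le1-\frac32\eta+\theta<1-\varepsilon$. So the sign is plus, and (4.6) gives $|\lambda-1|\le\frac16|\lambda-1|+\theta$. Thus $|\mu|\le2\theta$.

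Together with Step 3, this yields $|\arg(x_i/w_0)|\le3D\theta<\pi/(2d)$ for every $i$. Lemma 2.2(1) completes the proof. □

*Proof of Theorem 1.2* Let $n\ge16$ and $2\le K\le\sqrt n$. Put $D=\lceil n/K\rceil+K$, so that $D\le3n/K$ and $D+1\le n$. The choice $m_\ell=\min(K,D-\ell)$ for $\ell\ge1$ satisfies (4.1) and gives at least $K(D-K)\ge n$ variables. Decreasing the first nonzero $m_\ell$ by one preserves (4.1), so we can obtain exactly $n$ variables.

For (1), use order (a) with $K=\lfloor\sqrt n\rfloor$, and add $\theta^d/u$ to every coefficient of $P$. The resulting map is positive. By Theorem 4.1 its gap is at least $1/(19200D)\ge c/\sqrt n$.

For (2), the hypothesis implies $n\ge16$. Use order (b), with $K$ the largest power of $2$ not exceeding $b/(4d)$. Then $2\le K\le\sqrt n$, and
$$d\log(n/\theta)\le dK\log4+d\log(100\,dn^3)\le b/2+5d\log(dn)\le b.$$
Hence $\|e^{-b}V\|\le n^de^{-b}\le\theta^d$. Since $D\le24dn/b$ and $J\le2\log_2b$, Theorem 4.1 gives the stated bound. □

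## 5 Comments

In high dimension, an eigenvalue ratio close to $1$ is the normal situation for a nonnegative map of fixed degree $d\ge2$. Theorem 1.1 with $P=0$ and $b=0$ gives expected gap $O(d\log n/n)$ for the random map in Test Problem III of [14], before any shift is added. A ratio close to $1$ does not by itself make the power algorithm slow, as the all-ones map shows. The rate in [8] must be read from the Jacobian matrix.

Large gaps are also fragile. Suppose that all nonnegative maps within distance $\delta\le1$ of a weakly irreducible stochastic map have gap at least $\varepsilon$. Then Theorem 3.1 gives $\delta\le3e^{-c\varepsilon n}$, whatever the degree $d\ge2$.

Two questions remain open. The first is whether the factor $\log b$ between Theorems 1.1 and 1.2 can be removed. The second concerns maps with no perturbation at all. We do not know whether $n^{-1/2}$ is the largest possible order of their gap, and our results do not show that the largest gap tends to zero as $n\to\infty$.
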